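# A short proof of the minimax rate for memory-bounded sparse linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Steinhardt and Duchi that $k$-sparse linear regression in dimension $d$, with $B$ bits of memory or of communication per sample, needs $\Omega(\frac{kd}{B\epsilon})$ samples to reach squared error $\epsilon$. The proof uses their hard instance and treats all $k$ at once. It consists of an exact formula for the probability of a transcript, the AM–GM inequality, and Jensen's inequality. It improves their constants and removes their restriction on the signal-to-noise ratio. We also recover their upper bound with a deterministic algorithm whose sample complexity is $\widetilde O(\frac{kd}{B\epsilon})$ rather than $\widetilde O(\frac{kd}{B\epsilon^2})$.

## 1. Introduction

A sparse regression vector can ordinarily be estimated from a number of samples logarithmic in the dimension. Steinhardt and Duchi (2015) showed that this advantage disappears when only a few bits about each sample can be retained: the sample size must then be linear in the dimension. Their proof passes from estimation to testing to mutual information. It establishes a strong data processing inequality for one nonzero coordinate with side information, extends it by a direct sum argument, and finally bounds the information carried by the response. In this note we prove their theorem without these steps.

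We first recall the closest work. Zhang et al. (2013), Garg et al. (2014), and Shamir (2014) developed the data processing and direct sum methods on which the original proof builds. Braverman et al. (2016) treat interactive protocols for sparse Gaussian means and, by a reduction, for sparse regression. They combine a direct sum theorem, a strong data processing inequality, and an inequality of Jayram (2009) for Hellinger distance.

Han et al. (2018) replace data processing by a bound on the conditional mean of a sub-Gaussian vector. Barnes et al. (2019) pair this idea with the van Trees inequality, which gives short proofs when the parameter set contains a cube. Nearest to our approach, Acharya et al. (2020) give a general framework that covers sparse mean estimation. It writes the likelihood ratio of neighboring parameters as one plus a sub-Gaussian perturbation, and uses an Assouad-type reduction together with Jayram's inequality. We keep the sub-Gaussian bound from this line of work. Both the reduction to testing and the tensorization over samples are replaced by a single inequality between real numbers.

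### 1.1. Outline of results

The data are $n$ i.i.d. pairs $(X^{(i)},Y^{(i)})\in\mathbb R^d\times\mathbb R$ with

$$Y^{(i)}=\langle w,X^{(i)}\rangle+\varepsilon^{(i)},\qquad \|w\|_0\le k, \tag{1}$$

where the noise is centered and independent of the covariates. There are two resource models.

**Communication constraints.** The $i$th message $Z^{(i)}\in\{0,1\}^{B_i}$ is computed from the $i$th sample and the earlier messages. The estimate is computed from the transcript $Z=Z^{(1:n)}$. We write $B=\frac1n\sum_i B_i$.

**Memory constraints.** The state $Z^{(i)}$ is computed from the $i$th sample and $Z^{(i-1)}$ alone, and the estimate from $Z^{(n)}$ alone. This is a special case of the first model.

Let $\mathfrak M$ be the minimax value of $\mathbb E\|\widehat w-w\|_2^2$, in either model, over problems with $X$ uniform on $\{\pm1\}^d$, $\|w\|_2\le\sigma$, and $\mathbb E\varepsilon^2\le2\sigma^2$. We prove

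$$\frac{\sigma^2}{4}\min\Big\{\frac{kd}{32Bn},1\Big\}\;\le\;\mathfrak M\;\le\;\widetilde O(1)\cdot\sigma^2\min\Big\{\frac{kd}{Bn},1\Big\}. \tag{2}$$

The upper bound assumes $Ck\log(2nd)\le B\le d$ for an absolute constant $C$.

Our main result, Theorem 1, implies the main lower bound of Steinhardt and Duchi (their Theorem 2) exactly as they state it. Our Theorem 2 gives the memory and risk guarantees of their Theorem 3 by a different algorithm. Both proofs are self-contained.

### 1.2. Summary of techniques

The hard instance of Steinhardt and Duchi has a useful symmetry. The law of one sample at $w$ is the midpoint of its laws at the two neighbors $w\pm ae_j$, where $j$ lies in a block on which $w$ vanishes. The event that a given transcript occurs is a product set, a basic fact of communication complexity (Kushilevitz and Nisan, 1997). The probabilities of that transcript at the two neighbors are therefore $\prod_i(1\pm m_{ij})$ times its probability at $w$, for certain conditional means $m_{ij}$.

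When we apply AM–GM to the losses at the two neighbors, the first-order terms cancel, and only $\sum_i m_{ij}^2$ remains to be controlled. The geometric mean that appears is the integrand of the Hellinger affinity, which Bar-Yossef et al. (2004) used to analyze protocols. Adding up losses one coordinate at a time goes back to Assouad (1983).

We then bound the whole $n\times d$ matrix $(m_{ij})$ at once by the length of the transcript. The tool is the standard level-one inequality (Talagrand, 1996), in the sub-Gaussian form used by Han et al. (2018), and we include its proof. All blocks and all samples are charged to the same $nB$ bits, so no separate direct sum step is needed.

For the upper bound, we estimate the correlations $\mathbb E[YX_j]$ one batch of coordinates at a time and remember the $k$ largest. Steinhardt and Duchi suggest batching for $k=1$, and Shamir (2014) uses it for mean estimation. Ranking by correlation is marginal screening (Fan and Lv, 2008), and truncation is a standard way to estimate a mean with only two moments (e.g., Bubeck et al., 2013).

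**Notation.** Logarithms are natural, $[d]=\{1,\dots,d\}$, and $e_j$ is the $j$th standard basis vector. Matrices carry the entrywise inner product and its norm $\|\cdot\|_2$. The symbol $\widetilde O$ hides powers of $\log(2nd)$.

## 2. Lower bound for every $k$

We use the instance of Steinhardt and Duchi (2015, Section 3) unchanged. Fix $r,\sigma>0$ and put $a=r/\sqrt k$. Partition $[d]$ into $k$ blocks of size at least $\lfloor d/k\rfloor$, and let $d_j$ be the size of the block containing $j$.

The parameter $W$ has independent blocks. With probability $\frac12$ a block is *empty*, that is, identically zero. Otherwise it has a single nonzero entry $\pm a$, with uniform position and sign. Call this prior $\pi$.

Given $W=w$, the samples follow (1) with $X^{(i)}$ uniform on $\{\pm1\}^d$. The noise $\varepsilon^{(i)}$ is a centered Laplace variable of variance $\sigma^2$, plus one independent uniform $\pm a$ summand for each empty block of $w$. We write $P_w$ and $\mathbb E_w$ for probability and expectation given $W=w$.

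**Theorem 1** *Let $\nu=2\sqrt2\,r/\sigma$. Every communication-constrained estimator $\widehat W$ satisfies*

$$\mathbb E\|\widehat W-W\|_2^2\;\ge\;\frac{r^2}{2}\,(1-\gamma\log 2),\qquad\text{where }\ \gamma=\frac{Bn\nu^2}{k^2\lfloor d/k\rfloor}.$$

For comparison, Theorem 2 of Steinhardt and Duchi assumes $\nu\le\sqrt k/3$ and $B_i\ge1$, and gives the lower bound

$$\frac{r^2}{4}\left(\frac12-\sqrt{\frac{9Bn\nu^2+4n\nu^2\log(1+\nu^2)}{2k^2\lfloor d/k\rfloor}}\right).$$

This never exceeds $r^2/8$, and it is positive only if $\gamma<1/18$. Our bound is at least $r^2/4$ whenever $\gamma\le\frac12$. Theorem 1 therefore implies theirs for all values of the parameters.

To obtain the left side of (2), take $r^2=\sigma^2\min\{\frac{kd}{32Bn},1\}$. Since $k\lfloor d/k\rfloor\ge d/2$, we have $\gamma\le\frac12$, so the risk is at least $r^2/4$. The instance belongs to the class in (2), because $\|W\|_2\le r\le\sigma$ and the noise variance is at most $\sigma^2+r^2\le2\sigma^2$.

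### 2.1. Proof of Theorem 1

**Overview.** We compute transcript probabilities in terms of a matrix $m$ (Lemma 1), show that $m$ is small (Lemma 2), and bound the loss in terms of $m$ (Lemma 3). If the procedure is randomized, we condition on its random bits, so we may assume it is deterministic.

**The probability of a transcript.** Let $F(w)$ be the set of coordinates lying in empty blocks of $w$, and fix $w$ with $F(w)\ne\emptyset$. Let $f$ be the density of the noise under $P_w$ with one of its $\pm a$ summands removed. Define

$$h(u)=\frac{f(u-a)-f(u+a)}{f(u-a)+f(u+a)},\qquad U_{ij}=X^{(i)}_j\,h\big(Y^{(i)}-\langle w,X^{(i)}\rangle\big),\qquad \tau=\frac{\sqrt2\,a}{\sigma}.$$

The density $f$ is an average of translates of the Laplace density, which is proportional to $e^{-\sqrt2|u|/\sigma}$. Hence $f(u-a)/f(u+a)\in[e^{-2\tau},e^{2\tau}]$, and so

$$|h|\le\tanh\tau\le\min\{\tau,1\}.$$

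Write $P_w(z)=P_w(Z=z)$ and

$$m(z)=\mathbb E_w[U\mid Z=z]\in[-1,1]^{n\times d},$$

with $m(z)=0$ if $P_w(z)=0$. Both $U$ and $m$ depend on $w$.

**Lemma 1** *For every $j\in F(w)$ and every transcript $z$,*

$$P_{w\pm ae_j}(z)=P_w(z)\prod_{i=1}^n\big(1\pm m_{ij}(z)\big).$$

**Proof** Given $X=x$, the residual $u=Y-\langle w,x\rangle$ has density $\frac12[f(u-a)+f(u+a)]$ under $P_w$. Under $P_{w\pm ae_j}$ there is one fewer empty block, so its density is $f(u\mp ax_j)$. The ratio of the second density to the first is $1\pm x_jh(u)$. Therefore

$$P_{w\pm ae_j}(z)=\mathbb E_w\Big[\mathbf 1\{Z=z\}\prod_{i=1}^n(1\pm U_{ij})\Big].$$

The event $Z=z$ says that, for each $i$, the $i$th sample produces the message $z^{(i)}$ when the history is $z^{(1:i-1)}$. This is a separate condition on each sample. The samples thus remain independent given $Z=z$, and the conditional expectation of the product factors. ∎

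**The cost of a large conditional mean.** The bit budget enters only in the next lemma.

**Lemma 2** *We have $\mathbb E_w\|m(Z)\|_2^2\le 2\tau^2\,nB\log2$.*

**Proof** Under $P_w$ we have $U_{ij}=X_j^{(i)}h(\varepsilon^{(i)})$. Given the noise, these are independent uniform signs multiplied by numbers of size at most $\tau$. Since $\cosh s\le e^{s^2/2}$, it follows that $\mathbb E_we^{\langle V,U\rangle}\le e^{\tau^2\|V\|_2^2/2}$ for every fixed matrix $V$.

Fix $z$ with $P_w(z)>0$ and take $V=m(z)/\tau^2$. By Jensen's inequality,

$$e^{\|m(z)\|_2^2/\tau^2}\le\mathbb E_w\big[e^{\langle V,U\rangle}\mid Z=z\big]\le\frac{e^{\|m(z)\|_2^2/(2\tau^2)}}{P_w(z)}.$$

Thus $\|m(z)\|_2^2\le2\tau^2\log(1/P_w(z))$. There are at most $2^{nB}$ transcripts, so $\sum_zP_w(z)\log(1/P_w(z))\le nB\log2$. ∎

**The loss at three points.** The remaining ingredient concerns only real numbers.

**Lemma 3** *For all $t\in\mathbb R$ and $\mu_1,\dots,\mu_n\in[-1,1]$,*

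$$(t-a)^2\prod_i(1+\mu_i)+(t+a)^2\prod_i(1-\mu_i)+2t^2\;\ge\;2a^2\Big(1-\sum_i\mu_i^2\Big).$$

**Proof** Let $g=\prod_i\sqrt{1-\mu_i^2}\in[0,1]$. By AM–GM, the left side is at least $2g(a^2-t^2)+2t^2\ge2ga^2$. Finally, $g\ge g^2\ge1-\sum_i\mu_i^2$. ∎

**Adding up the losses.** Fix $j$. As $w$ ranges over the parameters with $j\in F(w)$, the triples $\{w,\,w+ae_j,\,w-ae_j\}$ are disjoint. The two outer points each have prior mass $\pi(w)/(2d_j)$, and the center has at least twice that mass. Writing $t_z=\widehat W_j(z)$ and applying Lemmas 1 and 3,

$$\begin{aligned}
\mathbb E(\widehat W_j-W_j)^2
&\ge\sum_{w:\,j\in F(w)}\frac{\pi(w)}{2d_j}\sum_z\Big[(t_z-a)^2P_{w+ae_j}(z)+(t_z+a)^2P_{w-ae_j}(z)+2t_z^2P_w(z)\Big]\\
&\ge a^2\sum_{w:\,j\in F(w)}\frac{\pi(w)}{d_j}\Big(1-\mathbb E_w\sum_im_{ij}(Z)^2\Big).
\end{aligned}$$

Now sum over $j$. The quantity $\sum_{j\in F(w)}1/d_j$ is the number of empty blocks of $w$, whose mean under $\pi$ is $k/2$. For the negative terms we use $d_j\ge\lfloor d/k\rfloor$ and Lemma 2. This gives

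$$\mathbb E\|\widehat W-W\|_2^2\ge a^2\Big(\frac k2-\frac{2\tau^2nB\log2}{\lfloor d/k\rfloor}\Big).$$

Substituting $a^2=r^2/k$ and $\tau^2=\nu^2/(4k)$ proves Theorem 1. ∎

**Remark 1** We used only two properties of the procedure: there are at most $2^{nB}$ transcripts, and each event $Z=z$ is a product set. Theorem 1 therefore also holds when $n$ players, holding one sample each, write at most $nB$ bits in total on a shared blackboard, over any number of rounds.

## 3. A batch algorithm and matching upper bound

We now turn to the right side of (2). The following conditions are implied by Assumption A of Steinhardt and Duchi together with their standing bounds on $w$. In particular, their sub-exponential condition on the noise gives $\mathbb E\varepsilon^2\le2\sigma^2$.

**Assumption A** *Model (1) holds with $\mathbb E[XX^\top]=I$, $\|X\|_\infty\le\rho$, $\mathbb E\varepsilon^2\le2\sigma^2$, and $\|w\|_2\le r$, where $k,\rho,\sigma,r$ are known.*

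Put $v^2=\rho^2(r^2+2\sigma^2)$. The assumption gives $\rho\ge1$, hence $v\ge r$, and

$$\mathbb E[YX_j]=w_j,\qquad \mathbb E[(YX_j)^2]\le\rho^2\,\mathbb EY^2\le v^2. \tag{3}$$

For an integer batch size $b\in[k,d]$, define

$$L=20\log^2(110d),\qquad R=Lv^2\frac{kd}{bn}.$$

If $r^2\le R$, we simply output zero. Otherwise $n>20d/b$, and we set

$$G=\lceil d/b\rceil,\qquad N=\lfloor n/G\rfloor\ge\frac{bn}{4d},\qquad \Delta=\frac v{\sqrt N},\qquad q(s)=\operatorname{sign}(s)\min\big\{\lfloor|s|/\Delta\rfloor,\,N\big\}.$$

**Algorithm 1** Batched screening

1. Split $[d]$ into $G$ batches of size at most $b$, and start with an empty list.
2. For each batch in turn:
   - Read $N$ new samples, accumulating $c_j=\sum_iq(Y^{(i)}X_j^{(i)})$ for each $j$ in the batch.
   - Add the pairs $(j,c_j)$ to the list, and discard all but the $k$ with largest $|c_j|$.
3. Output $\widehat w_j=\Delta c_j/N$ for $j$ in the list, and $\widehat w_j=0$ otherwise.

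**Theorem 2** *Under Assumption A, for every integer $b\in[k,d]$, this deterministic procedure uses $O(b\log(2nd))$ bits of memory and satisfies*

$$\mathbb E\|\widehat w-w\|_2^2\le\min\Big\{r^2,\;L\rho^2(r^2+2\sigma^2)\frac{kd}{bn}\Big\}.$$

Because $\min\{x,y+z\}\le y+\sqrt{xz}$ for $x,y,z\ge0$, this risk is at most

$$Lr^2\rho^2\frac{kd}{bn}+r\rho\sigma\sqrt{2L\frac{kd}{bn}}.$$

With $b=B$, this is the guarantee of Steinhardt and Duchi's Theorem 3. Theorem 2 also has the $1/n$ decay at fixed $r$ that they expected to be optimal. Taking $\rho=1$, $r=\sigma$, and $b=\lfloor B/(C\log(2nd))\rfloor$ gives the right side of (2). Our algorithm relies on the identity covariance through (3), and unlike theirs it provides no online regret bound.

**Analysis of Algorithm 1.** The zero estimate has risk at most $r^2$, so it remains to show that Algorithm 1 has risk at most $R$. Define $u_j=\Delta c_j/N$ for all $j\in[d]$, including the discarded coordinates, and let $\eta=\|u-w\|_\infty$. The following routine bound is proved in Appendix A.

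**Lemma 4** *We have $\mathbb E\eta^2\le\Delta^2\log^2(110d)$.*

The final list holds $k$ coordinates of $u$ of largest magnitude, and each has error at most $\eta$. Suppose a coordinate $j$ in the support of $w$ is missing from the list. Then some listed coordinate $j'$ lies outside the support, so $|u_j|\le|u_{j'}|\le\eta$ and $|w_j|\le2\eta$. There are at most $k$ such missing coordinates. Hence $\|\widehat w-w\|_2^2\le k\eta^2+4k\eta^2$, and

$$\mathbb E\|\widehat w-w\|_2^2\le\frac{5kv^2}{N}\log^2(110d)\le R.$$

**Counting bits.** Between samples, the algorithm stores a clock, at most $k$ indices, and at most $b+k$ integers of magnitude at most $N^2\le n^2$. This takes $O(b\log(2nd))$ bits, which completes the proof of Theorem 2. ∎

## Appendix A. Proof of Lemma 4

For every real $s$,

$$|\Delta q(s)|\le|s|\qquad\text{and}\qquad|\Delta q(s)-s|\le\Delta+\frac{s^2}{N\Delta}.$$

For the second bound, the error is at most $\Delta$ when $|s|<N\Delta$, and otherwise it is at most $|s|\le s^2/(N\Delta)$.

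Fix $j$ and let $T=q(YX_j)/N\in[-1,1]$, so that $u_j/\Delta$ is a sum of $N$ independent copies of $T$. By (3) and $v^2=N\Delta^2$, the two bounds above give

$$\mathbb ET^2\le\frac1N\qquad\text{and}\qquad\Big|N\,\mathbb ET-\frac{w_j}{\Delta}\Big|\le2.$$

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm T}\le\exp(\pm\mathbb ET+1/N)$. Therefore $\mathbb Ee^{\pm(u_j-w_j)/\Delta}\le e^3$. Summing over both signs and all $j$ gives

$$\mathbb Ee^{1+\eta/\Delta}\le2e^4d\le110d.$$

The function $\log^2$ is increasing and concave on $[e,\infty)$, so Jensen's inequality yields

$$\mathbb E(\eta/\Delta)^2\le\mathbb E\log^2\big(e^{1+\eta/\Delta}\big)\le\log^2(110d).\qquad∎$$
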